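\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\EV}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\SR}{\mathcal{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\bPhi}{\overline{\Phi}}
\DeclareMathOperator{\ARL}{ARL}

\title{\textbf{Attainable Distributions of the Detection Delay\\ Under the Minimax Brownian Motion Setup}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent\textbf{Abstract:} We ask which distributions of the detection delay are attainable, at a given Average Run Length (ARL) to false alarm, when Brownian motion acquires a drift at an unknown time. Consider any collection, finite or infinite, of requirements of the form ``a drift $\theta$ must be detected within time $d$ with probability at least $p$'', with $p$ bounded below by some $p_0>0$. We show that the largest ARL compatible with all of them is the reciprocal of one explicit integral, up to a factor that depends on $p_0$ alone. The result is non-asymptotic, and a bank of moving averages attains it. For a known drift we also find the sharp trade-off. Every procedure obeys a Kraft-type inequality written in terms of the survival function of the Generalized Shiryaev--Roberts (GSR) stopping time. As the ARL grows, the GSR delay quantiles can be shifted by a continuous function $s(p)$, up to $o(1)$, if and only if $\int_0^1e^{-Is(p)}dp\le1$, where $I$ is the Kullback--Leibler rate. Thus the GSR delay distribution is unimprovable as a whole, yet no procedure is best at all quantile levels.}

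\section{Introduction}\label{sec:intro}

In quickest change-point detection one watches a random process whose law may change at an unknown moment, and must decide when to announce that it has. Announcing readily produces false alarms, while waiting for more evidence produces delay. The theory studies the best compromise between the two; see Tartakovsky et al.\ (2014, Part~II).

We work with the Brownian model
\begin{equation}\label{eq:model}
dX_t=\theta\,\mathbf 1_{\{t>\nu\}}\,dt+dB_t,\qquad X_0=0,
\end{equation}
where $B$ is standard Brownian motion, $\theta\ge0$ is the drift, and the change-point $\nu\ge0$ is unknown and nonrandom. Write $\Pr_\nu^\theta$ for the law of $X$, and $\Pr_\infty$ for its law when there is no change. A \emph{procedure} is a stopping time $T$ of the right-continuous filtration $(\mathcal F_t)$ generated by $X$ and by an independent randomization available at time zero. Its Average Run Length to false alarm is $\ARL(T)=\EV_\infty[T]$.

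Classical theory judges the delay by its mean. Let the drift have a known value $\mu>0$. The CUSUM procedure is then optimal for the criterion of Lorden (1971); see Beibel (1996) and Shiryaev (1996). For the criterion of Pollak (1985), a central role belongs to the Generalized Shiryaev--Roberts (GSR) procedure
\begin{equation}\label{eq:GSR}
\SR_A^r=\inf\{t\ge0\colon R_t^r\ge A\},\qquad
R_t^r=r\Lambda_t+\int_0^t\frac{\Lambda_t}{\Lambda_v}\,dv,\qquad
\Lambda_t=e^{\mu X_t-\mu^2t/2}.
\end{equation}
It is the procedure of Shiryaev (1963) and Roberts (1966), with the headstart $r\ge0$ added by Moustakides et al.\ (2011). With a suitable initialization it minimizes the worst-case mean delay up to $o(1)$. See Tartakovsky et al.\ (2012) for discrete time, Polunchenko (2016b) for a random headstart in continuous time, and Tajer (2026) for recent work on Pollak's problem at finite ARL.

Our starting point is the paper of Polunchenko (2016a), who went beyond the mean and computed the entire pre- and post-change distributions of $\SR_A^r$. Once these are known, it is natural to ask how good they are. Could another procedure with the same ARL have a better delay distribution? Which distributions can be had at all, and which can be had for many drifts at once?

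Earlier work on criteria other than the mean has mostly optimized a single number. The probability of detection within a fixed window goes back to Bojdecki (1979). Moustakides (2014) solved the minimax problem for a window of one observation, and Tajer and Heydari (2026) solved an averaged version for longer windows in terms of an optimal stopping problem. Sokolov et al.\ (2023) compare CUSUM and moving-average rules for a weighted average of such probabilities. Huang and Veeravalli (2024) find the order of a high quantile of the delay over a finite horizon. The lower bounds of Lai (1998) apply to the delay distribution, but only to first order in $\log\ARL$. For an unknown drift, Lorden (1971), Pollak (1978), and Siegmund and Venkatraman (1995) study mean stopping times. The closest fixed-sample results are the asymptotic optimality theorems for multiscale scans of D\"umbgen and Spokoiny (2001) and Walther and Perry (2022). We know of no earlier description of the set of attainable delay distributions.

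To state the problem, say that $T$ \emph{meets the requirement} $(\theta,d,p)\in[0,\infty)\times(0,\infty)\times(0,1)$ if
\begin{equation}\label{eq:req}
\Pr_\nu^\theta(T\le\nu+d\mid T>\nu)\ge p\quad\text{for every $\nu\ge0$ with }\Pr_\infty(T>\nu)>0.
\end{equation}
A \emph{specification} $\Sigma$ is any nonempty set of requirements. We seek
\[
\gamma^*(\Sigma)=\sup\{\ARL(T)\colon T\text{ meets every requirement in }\Sigma\}.
\]
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, $\bPhi=1-\Phi$, and $z_p=\Phi^{-1}(p)$. With $\inf\varnothing=\infty$, put
\begin{equation}\label{eq:bSigma}
b_\Sigma(t)=\sqrt t\,\inf\bigl\{(\theta-z_p/\sqrt d)^+\colon(\theta,d,p)\in\Sigma,\ d\le t\bigr\},
\end{equation}
and define
\begin{equation}\label{eq:K}
K(b)=\int_0^\infty k(b(t))\,\frac{dt}{t^2},\qquad k(x)=(1+x^3)\varphi(x),\qquad k(\infty)=0.
\end{equation}
Our first result, Theorem~\ref{thm:main}, is that if all levels $p$ in $\Sigma$ are at least $p_0$, then
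\[
\frac{c}{K(b_\Sigma)}\le\gamma^*(\Sigma)\le\frac{C(p_0)}{K(b_\Sigma)},
\]
with $c$ an absolute constant. Nothing else is assumed about $\Sigma$, and no limit is taken. The integral is essentially the one in the test of Chung et al.\ (1959) for the modulus of continuity of Brownian motion, so its relevance to scan statistics is classical. The new point is that it constrains \emph{every} procedure.

Our second result is sharp and concerns a known drift $\mu$. Take $2/\mu^2$ as the unit of time, let $L=\log\gamma$, and let $C_E=0.577\ldots$ be Euler's constant. At ARL $\gamma\to\infty$, suitably headstarted GSR procedures guarantee, up to $o(1)$, the delay quantiles
\begin{equation}\label{eq:qgamma}
q_\gamma(p)=L+z_p\sqrt{2L}+z_p^2-2-C_E .
\end{equation}
Theorem~\ref{thm:sharp} says that, for continuous $s$, the quantiles $q_\gamma(p)+s(p)+o(1)$ can be guaranteed if and only if
\[
\int_0^1e^{-s(p)}\,dp\le1 .
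\]
This has the form of Kraft's inequality for code lengths. Its necessity comes from a non-asymptotic inequality, Theorem~\ref{thm:exact}, in which the post-change survival function found by Polunchenko (2016a) is the benchmark for all procedures.

Section~\ref{sec:prelim} collects four lemmas. Section~\ref{sec:main} proves the theorems, Section~\ref{sec:examples} works out examples, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

We write $x\lesssim y$ if $x\le Cy$ with an absolute constant $C$, and $x\asymp y$ if also $y\lesssim x$.

\subsection{The stationary delay}

For a procedure $T$ with $\Gamma=\ARL(T)\in(0,\infty)$, define
\begin{equation}\label{eq:Q}
\Q^\theta(d\nu,d\omega)=\Gamma^{-1}\,\mathbf 1_{\{T(\omega)>\nu\}}\,\Pr_\nu^\theta(d\omega)\,d\nu,\qquad D=T-\nu .
\end{equation}
This is a probability measure, because $\Pr_\nu^\theta=\Pr_\infty$ on $\mathcal F_\nu$. It describes the stationary regime of Shiryaev (1963), in which $T$ is restarted after each false alarm. If $T$ meets $(\theta,d,p)$, then $\Q^\theta(D\le d)\ge p$.

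\begin{lemma}\label{lem:NP}
For $t>0$ and $\theta,\vartheta\ge0$,
\[
\Q^0(D\le t)\le t/\Gamma,\qquad
\Phi^{-1}\bigl(\Q^\vartheta(D\le t)\bigr)\ge\Phi^{-1}\bigl(\Q^\theta(D\le t)\bigr)-|\theta-\vartheta|\sqrt t .
\]
Moreover, any procedure that meets some requirement has finite ARL.
\end{lemma}

\begin{proof}
First, $\Q^0(D\le t)=\EV_\infty[T\wedge t]/\Gamma$. Next, on events determined by $\nu$ and $\mathcal F_{\nu+t}$, the likelihood ratio of $\Q^\theta$ to $\Q^\vartheta$ is a monotone function of $(X_{\nu+t}-X_\nu)/\sqrt t$. This variable is normal with variance one and mean $\theta\sqrt t$ or $\vartheta\sqrt t$. The second inequality is therefore the Neyman--Pearson lemma. The same argument at a fixed $\nu$ turns \eqref{eq:req} into $\Pr_\infty(T\le\nu+d\mid T>\nu)\ge\Phi(z_p-\theta\sqrt d)>0$, so $T$ has a geometric tail.
\end{proof}

\subsection{Regularizing a boundary}

Call $b\colon(0,\infty)\to[0,\infty]$ a \emph{boundary} if $b\not\equiv\infty$ and $b(t)/\sqrt t$ is nonincreasing. The function $b_\Sigma$ is a boundary. If $b$ is a boundary, so is $b\vee8$, and $K(b\vee8)\asymp K(b)>0$. A boundary may fall abruptly. The next lemma shows that points followed by a steep fall can be discarded, at the cost of a constant factor in $K$.

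\begin{lemma}\label{lem:reg}
Let $b\ge8$ be a boundary, and put
\[
\tilde b(t)=\inf_{u\ge1}u^{1/8}\,b(ut),\qquad \Reg=\{t\colon b(t)^2\le\tilde b(t)^2+3\}.
\]
Then $\tilde b$ is a finite boundary, $8\le\tilde b\le b$, the function $t^{1/8}\tilde b(t)$ is nondecreasing, and
\[
K(b)\le K(\tilde b)\lesssim\int_{\Reg}k(b(t))\,\frac{dt}{t^2}\le K(b).
\]
\end{lemma}

\begin{proof}
Only the middle inequality needs proof. Write $\beta=b^2$, $\tilde\beta=\tilde b^2$, and $g(x)=x^{3/2}e^{-x/2}$. For $x\ge64$ we have $g(x)\asymp k(\sqrt x)$ and $-1/2\le g'/g\le-1/4$.

Fix $t$ and choose $t_1\ge t$ so that $\beta_1=\beta(t_1)$ satisfies $\beta_1(t_1/t)^{1/4}\le\tilde\beta(t)+1$. For $y\in[t_1,t_1(1+1/\beta_1)]$,
\[
\beta_1+1\ge\beta(y)\ge\tilde\beta(y)\ge\tilde\beta(t)(t/y)^{1/4}\ge(\beta_1-1)(t_1/y)^{1/4}\ge\beta_1-2 .
\]
So this interval lies in $\Reg$, and its mass under $\beta(y)\,dy/y$ is $\asymp1$. Also $\tilde\beta(t)+1\ge\beta_1+\frac14\beta_1\log(t_1/t)$. Hence, for the same $y$,
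\[
g(\tilde\beta(t))\lesssim g(\beta_1)(t/t_1)^{\beta_1/16}\lesssim g(\beta(y))(t/y)^{\beta(y)/32}.
\]
Averaging over $y$ gives
\[
g(\tilde\beta(t))\lesssim\int_{\Reg\cap[t,\infty)}g(\beta(y))\,(t/y)^{\beta(y)/32}\,\beta(y)\,\frac{dy}{y}.
\]
Now integrate against $dt/t^2$, and use $\int_0^y(t/y)^{\beta/32}t^{-2}dt\le64/(\beta y)$ for $\beta\ge64$.
\end{proof}

\subsection{The GSR statistic}\label{sec:GSRfacts}

Here and in Section~\ref{sec:known} the drift is a known $\mu$, and we drop it from the notation. By Brownian scaling we take $\mu=\sqrt2$. To restore the original units, multiply all times, thresholds, and headstarts by $2/\mu^2$.

Under $\Pr_\infty$ we have $dR_t^r=dt+\sqrt2R_t^r\,dB_t$. Under $\Pr_0$,
\begin{equation}\label{eq:RYV}
R_t^x=e^{Y_t}(x+V_t),\qquad Y_t=t+\sqrt2B_t,\qquad V_t=\int_0^te^{-Y_v}dv .
\end{equation}
Let $\varrho$ be independent of $X$, with $\Pr(\varrho\le x)=e^{-1/x}$. By the identity of Dufresne (1990), $V_\infty$ has the law of $\varrho$. By time reversal, the $\Pr_\infty$-law of $R_t^0$ is the $\Pr_0$-law of $V_t$, so it increases stochastically to the law of $\varrho$. We also use the classical formula (Feinberg and Shiryaev, 2006; Polunchenko, 2016a, Section~4)
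\begin{equation}\label{eq:h}
\EV_0[\SR_y^x]=h(y)-h(x)\quad(0\le x\le y),\qquad
h(x)=e^{1/x}E_1(1/x)=\int_0^\infty e^{-v}\log(1+xv)\,dv,
\end{equation}
where $E_1(u)=\int_u^\infty e^{-v}dv/v$. Directly from \eqref{eq:h}, we have $0<h'(x)\le1/x$ and $\EV[h(\varrho)]=\int_0^\infty E_1(u)\,du=1$. Also $h(x)=\log x-C_E+O(x^{-1}\log x)$ as $x\to\infty$.

\begin{lemma}\label{lem:dom}
For any procedure with $0<\ARL(T)<\infty$, the $\Q$-law of $R_\nu^0$ is stochastically dominated by the law of $\varrho$.
\end{lemma}

\begin{proof}
Let $f$ be bounded, continuous, and nondecreasing, with $\EV[f(\varrho)]=0$. Define $u$ by $u(0)=0$ and $u'(x)=e^{1/x}\EV[f(\varrho);\varrho\le x]$. Then $u'$ is bounded and nonpositive, and $x^2u''+u'=f$ on $(0,\infty)$. It\^o's formula gives
\[
\EV_\infty\int_0^{T\wedge n}f(R_t^0)\,dt=\EV_\infty[u(R^0_{T\wedge n})]\le0 .
\]
Letting $n\to\infty$ yields $\EV_\Q[f(R_\nu^0)]\le0$.
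\end{proof}

\begin{lemma}\label{lem:exp}
As $L=\log\gamma\to\infty$,
\begin{equation}\label{eq:exp}
\Pr_0\bigl(\SR^x_{\gamma e^a}\le q_\gamma(p)+s\bigr)=p+\frac{\varphi(z_p)}{\sqrt{2L}}\bigl(s-a+h(x)-1\bigr)+O\Bigl(\frac{\log^2L}{L}\Bigr),
\end{equation}
uniformly for $0\le x\le L$, for bounded $a$ and $s$, and for $p$ in compact subsets of $(0,1)$.
\end{lemma}

\begin{proof}
The passage time of $Y$ to a level $\ell>0$ has mean $\ell$, variance $2\ell$, and distribution function
\[
H_\ell(t)=\Phi\Bigl(\frac{t-\ell}{\sqrt{2t}}\Bigr)+e^\ell\,\bPhi\Bigl(\frac{t+\ell}{\sqrt{2t}}\Bigr),\qquad t>0.
\]
These inverse Gaussian laws form a convolution semigroup in $\ell$. They satisfy $\sup H_\ell'=O(\ell^{-1/2})$ and $\sup|H_\ell''|=O(1/\ell)$ as $\ell\to\infty$.

Put $A=\gamma e^a$, $y=L^2$, and $\ell=\log(A/y)$. Since $\Pr_0(V_\infty>L)\le1/L$, formula \eqref{eq:RYV} gives
\[
H_\ell(t)\le\Pr_0(\SR_A^y\le t)\le H_{\ell-1/L}(t)+1/L=H_\ell(t)+O(1/L).
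\]
By the strong Markov property, $\SR_A^x$ is the sum of $\xi=\SR_y^x$ and an independent copy of $\SR_A^y$. By \eqref{eq:h} and the Markov property, $\EV_0[\xi^2]\le2h(y)^2=O(\log^2L)$. Apply Taylor's formula twice, first to the convolution with $\xi$ and then to $H_L=H_\ell*H_{L-\ell}$. Up to errors $O(L^{-1}\log^2L)$, this gives
\[
\Pr_0(\SR_A^x\le t)\approx H_\ell\bigl(t-h(y)+h(x)\bigr)\approx H_L\bigl(t-a+C_E+h(x)\bigr).
\]
Finally, for bounded $z$ and $v=O(\log L)$, the formula for $H_L$ and Mills' ratio give
\[
H_L(L+z\sqrt{2L}+v)=\Phi(z)+\frac{\varphi(z)}{\sqrt{2L}}(v-z^2+1)+O\Bigl(\frac{1+v^2}{L}\Bigr).
\]
Substituting $t=q_\gamma(p)+s$ proves the lemma.
\end{proof}

\section{The Main Results}\label{sec:main}

\subsection{Arbitrary specifications}\label{sec:general}

The simplest way to meet a specification is to run one moving average for each requirement, calibrated as if the others were absent, and to stop at the first alarm. This gives the \emph{bank}
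\begin{equation}\label{eq:bank}
\M_\Sigma=\inf\bigl\{u\colon X_u-X_{u-d}>\theta d-z_p\sqrt d\ \text{ for some }(\theta,d,p)\in\Sigma\text{ with }d\le u\bigr\}.
\end{equation}
The event $\{\M_\Sigma<u\}$ is open in $C[0,u]$, so $\M_\Sigma$ is a stopping time. The window $(\nu,\nu+d]$ alone shows that
\begin{equation}\label{eq:Lorden}
\Pr_\nu^\theta(\M_\Sigma\le\nu+d\mid\mathcal F_\nu)\ge p\quad\text{a.s., for all $\nu\ge0$ and }(\theta,d,p)\in\Sigma .
\end{equation}
In particular, $\M_\Sigma$ meets $\Sigma$. We bound its ARL by a covering argument of a standard kind.

\begin{proposition}\label{prop:bank}
$\ARL(\M_\Sigma)\gtrsim1/K(b_\Sigma)$.
\end{proposition}

\begin{proof}
Assume $K=K(b_\Sigma)<\infty$. If $b_\Sigma(t)<8$, then $b_\Sigma<8\sqrt2$ on $[t,2t]$, so $K\gtrsim1/t$. Hence $b_\Sigma\ge8$ on $(0,H]$ when $H=c_0/K$ and $c_0$ is a small absolute constant. Let $\tilde b$ be the regularization of $b_\Sigma\vee8$ from Lemma~\ref{lem:reg}. If $\M_\Sigma<H$, then
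\begin{equation}\label{eq:cross}
X_u-X_v\ge\tilde b(u-v)\sqrt{u-v}\quad\text{for some }0\le v<u\le H .
\end{equation}

Cut each interval $[2^j,2^{j+1}]$, $j\in\mathbb Z$, into $\lceil\tilde b(2^j)^2\rceil$ equal cells. Consider a cell $[t,t+\delta]$ with $t\le H$, and let $x$ be the minimum of $\tilde b$ on it. The two monotonicity properties of $\tilde b$ give $\delta\asymp t/x^2$, and $\tilde b^2=x^2+O(1)$ on the cell.

Suppose $u-v$ lies in this cell and $v\in[i\delta,(i+1)\delta]$. Then
\[
X_u-X_v\le\bigl(X_{i\delta+t}-X_{(i+1)\delta}\bigr)+\xi ,
\]
where $\xi$ is independent of the bracket and is the sum of the maxima of two independent Brownian motions run for times $\delta$ and $2\delta$. We have $\bPhi(x-y)\le\bPhi(x)e^{(x+1)y}$ for $y\ge0$. So the probability of \eqref{eq:cross} for such $u,v$ is at most
\[
\bPhi(x)\,\EV\exp\bigl\{(x+1)\xi/\sqrt{t-\delta}\bigr\}\lesssim\varphi(x)/x .
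\]
At most $2H/\delta$ values of $i$ are needed. The cell therefore contributes at most a constant times
\[
\frac H\delta\,\frac{\varphi(x)}{x}\asymp H\int_t^{t+\delta}k(\tilde b(y))\,\frac{dy}{y^2}.
\]
Summing over the cells and using Lemma~\ref{lem:reg}, we get $\Pr_\infty(\M_\Sigma<H)\lesssim HK(\tilde b)\lesssim c_0$. For small $c_0$ this probability is at most $1/2$, and then $\ARL(\M_\Sigma)\ge H/2$.
\end{proof}

The difficulty in the converse is that one alarm can serve many requirements, so their costs need not add. We handle this by giving the alarm one unit of credit and dividing it among the windows that contain it. We then show that each window length in $\Reg$ collects its share of $K$. Normalizing by a sum of likelihood ratios is a familiar device for scan statistics (Siegmund and Yakir, 2000). Here we use square roots of likelihood ratios, and let each window compete only with longer ones.

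Fix $p_0\in(0,1/2]$ and put $a=-z_{p_0}\ge0$. For a procedure $T$ with $\Gamma=\ARL(T)\in(0,\infty)$, define
\begin{equation}\label{eq:bT}
\eta_T(t)=\inf\{\theta\ge0\colon\Q^\theta(D\le t)\ge p_0\},\qquad b_T(t)=a+\eta_T(t)\sqrt t .
\end{equation}
By Lemma~\ref{lem:NP}, $\Q^\theta(D\le t)$ is continuous in $\theta$, so the infimum is attained when finite. The function $\eta_T$ is nonincreasing and vanishes for large $t$. Hence $b_T$ is a boundary.

\begin{proposition}\label{prop:converse}
$K(b_T)\le C(p_0)/\Gamma$, where $C(p_0)$ depends on $p_0$ only.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:NP}, with $\vartheta=0$ and $\theta=\eta_T(t)$, gives the crude bound
\begin{equation}\label{eq:crude}
\bPhi(b_T(t))\le t/\Gamma .
\end{equation}
Let $b_0\ge8$ be a constant to be chosen in Step~3, and put $\tau=\Gamma\,\bPhi(b_0)\le\Gamma$. Then $b_T\ge b_0$ on $(0,\tau]$. Let $\Reg$ be the set that Lemma~\ref{lem:reg} assigns to $b_T\vee8$, and let $\Reg_0=\Reg\cap(0,\tau]$. That lemma gives
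\begin{equation}\label{eq:reduce}
K(b_T)\lesssim\frac1\tau+\int_{\Reg_0}b_T(t)^3e^{-b_T(t)^2/2}\,\frac{dt}{t^2}.
\end{equation}

\medskip\noindent\emph{Step 1: dividing the credit.}
A \emph{window} is an interval $J=(\nu,\nu+t]$ with $\nu\ge0$ and $t\in\Reg_0$. For such a window write $b=b_T(t)$, which is finite, and put
\[
Z_J=\frac{X_{\nu+t}-X_\nu}{\sqrt t},\qquad W_J=e^{b(Z_J-b)/2},\qquad\lambda(dJ)=\frac{b^4}{t^2}\,d\nu\,dt .
\]
Primed letters refer to a second window $J'$. Write $J'\succeq J$ if $t'\ge t$ and $J'\cap J\ne\varnothing$, and let
\[
N_J=\int_{J'\succeq J}W_{J'}\,\lambda(dJ').
\]
We claim that on every path
\begin{equation}\label{eq:credit}
\int\mathbf 1_{\{T\in J\}}\,\frac{W_J}{(1+N_J)^2}\,\lambda(dJ)\le1 .
\end{equation}
Indeed, consider the measure $\mathbf 1_{\{T\in J\}}W_J\lambda(dJ)$, and let $n(t)$ be its mass on windows of length at least $t$. Any two windows containing $T$ intersect, so $N_J\ge n(t)$ when $T\in J$. The windows with $n(t)\le x$ have mass at most $x$. The left side of \eqref{eq:credit} is thus at most $\int_0^\infty(1+x)^{-2}dx=1$.

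\medskip\noindent\emph{Step 2: the competition has bounded mean.}
For $J'\succeq J$, let $\rho=|J\cap J'|/\sqrt{tt'}$ be the correlation of $Z_J$ and $Z_{J'}$. Since $b_T$ is a boundary and $t\in\Reg$,
\begin{equation}\label{eq:geom}
\rho\le\sqrt{t/t'},\qquad\rho b'\le b,\qquad b-3/b\le\sqrt{b^2-3}\le b'(t'/t)^{1/8}\le b'\rho^{-1/4}.
\end{equation}
Define $W^\circ_{J'}$ and $N_J^\circ$ by resetting $Z_J$ to the value $b$:
\[
W^\circ_{J'}=\exp\bigl\{\tfrac12b'\bigl(Z_{J'}-\rho Z_J+\rho b-b'\bigr)\bigr\},\qquad
N_J^\circ=\int_{J'\succeq J}W_{J'}^\circ\,\lambda(dJ').
\]
Using \eqref{eq:geom} and $\rho^{3/4}-\rho\le(1-\rho)/4$, we find
\begin{align*}
\log\EV_\infty[W^\circ_{J'}]&=\tfrac12b'(\rho b-b')+\tfrac18b'^2(1-\rho^2)\\
&\le\tfrac12\rho b'(b-b')-\tfrac14b'^2(1-\rho)\le\tfrac32-\tfrac18b'^2(1-\rho).
\end{align*}
We integrate this bound against $\lambda(dJ')$ in two parts.

If $t'>4t$, then $\rho\le1/2$, and $\nu'$ ranges over an interval of length at most $2t'$. We have $x^4e^{-x^2/16}\lesssim\bPhi(x)^{1/10}$ for $x\ge0$. By \eqref{eq:crude}, these windows contribute at most a constant times
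\[
\int_{\Reg_0}b'^4e^{-b'^2/16}\,\frac{dt'}{t'}\lesssim\int_0^\Gamma(t'/\Gamma)^{1/10}\,\frac{dt'}{t'}=10 .
\]

If $t\le t'\le4t$, then $b/2\le b'\le2b$. Let $x$ and $y$ be the differences between the left endpoints and between the right endpoints of the two windows. Then $|x|+|y|=t+t'-2|J\cap J'|$, and $(\sqrt{t'}-\sqrt t)^2\le(t'-t)/3\le(|x|+|y|)/3$. Hence
\[
1-\rho=\frac{|x|+|y|-(\sqrt{t'}-\sqrt t)^2}{2\sqrt{tt'}}\ge\frac{|x|+|y|}{6t}.
\]
These windows contribute at most a constant times
\[
\frac{b^4}{t^2}\iint_{\mathbb R^2}e^{-b^2(|x|+|y|)/(192t)}\,dx\,dy\lesssim1 .
\]

Thus $\EV_\infty[N_J^\circ]\lesssim1$. Now $W^\circ_{J'}$ is independent of $\mathcal F_{\nu\wedge\nu'}$, and $\nu\wedge\nu'\ge\nu-\tau$. Therefore
\[
\EV_\infty[W^\circ_{J'};T>\nu]\le\EV_\infty[W^\circ_{J'};T>\nu\wedge\nu']\le\EV_\infty[W^\circ_{J'}]\,\Pr_\infty(T>\nu-\tau).
\]
The last probability has integral at most $2\Gamma$ over $\nu\ge0$. So there is an absolute constant $C_1$, not depending on $b_0$, such that
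\begin{equation}\label{eq:compete}
\int_0^\infty\EV_\infty[N_J^\circ;T>\nu]\,d\nu\le C_1\Gamma\qquad\text{for every }t\in\Reg_0 .
\end{equation}

\medskip\noindent\emph{Step 3: each length collects its share.}
Set $v_0=(1+4C_1)/\varphi(a+1)$ and $b_0=\max\{8,4a,v_0\}$. Fix $t\in\Reg_0$ and put $m=b-a=\eta_T(t)\sqrt t$. Let $\Pr_J$ have density $e^{mZ_J-m^2/2}$ with respect to $\Pr_\infty$, so that $X$ has drift $\eta_T(t)$ on $J$ and no drift elsewhere. On $\mathcal F_{\nu+t}$ this measure agrees with $\Pr_\nu^{\eta_T(t)}$. By \eqref{eq:bT},
\begin{equation}\label{eq:power}
\int_0^\infty\Pr_J(T\in J)\,d\nu\ge p_0\Gamma .
\end{equation}

Under $\Pr_J$, the variable $Z_J-m$ is standard normal. It is independent of the $\sigma$-field generated by $\mathcal F_\nu$ and all the residuals $Z_{J'}-\rho Z_J$, and on that $\sigma$-field $\Pr_J=\Pr_\infty$. Put
\[
U=b(Z_J-b),\qquad G_J=\{U\le v_0-8N_J^\circ\}.
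\]
The conditional probability of $G_J^c$, given that $\sigma$-field, is
\[
\bPhi\Bigl(a+\frac{v_0-8N_J^\circ}{b}\Bigr)\le\bPhi\Bigl(a+\frac{v_0}{b}\Bigr)+\frac{4N_J^\circ}{b}\le p_0-\frac{\varphi(a+1)v_0}{b}+\frac{4N_J^\circ}{b}.
\]
Multiply by $\mathbf 1_{\{T>\nu\}}$, take expectations, integrate over $\nu$, and subtract the result from \eqref{eq:power}. By \eqref{eq:compete} and the choice of $v_0$,
\begin{equation}\label{eq:marginal}
\int_0^\infty\Pr_J(T\in J,\ G_J)\,d\nu\ge\Gamma/b .
\end{equation}

Since $\rho b'\le b$, we have $W_{J'}\le W_{J'}^\circ e^{U^+/2}$, and hence $(1+N_J)^2\le e^{U^++2N_J^\circ}$. Also $mZ_J-m^2/2=(m/b)U+(b^2-a^2)/2$. With $\sigma=m/b-1/2\in[1/4,1/2]$, it follows that
\[
\frac{d\Pr_\infty}{d\Pr_J}\,\frac{W_J}{(1+N_J)^2}\ge\exp\bigl\{-b^2/2-(\sigma U+U^++2N_J^\circ)\bigr\}.
\]
On $G_J$ the expression in parentheses is at most $3v_0/2$ if $U\ge0$, and at most $v_0/4$ if $U<0$. Now take the $\Pr_\infty$-expectation of \eqref{eq:credit}, change the measure to $\Pr_J$ for each window, and apply \eqref{eq:marginal}:
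\[
1\ge e^{-3v_0/2}\,\Gamma\int_{\Reg_0}b_T(t)^3e^{-b_T(t)^2/2}\,\frac{dt}{t^2}.
\]
Together with \eqref{eq:reduce}, this proves the proposition.
\end{proof}

Combining the two propositions gives the first main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$, and for each $p_0\in(0,1/2]$ there is a constant $C(p_0)<\infty$, such that every specification $\Sigma$ whose levels are all at least $p_0$ satisfies
\[
\frac{c}{K(b_\Sigma)}\le\ARL(\M_\Sigma)\le\gamma^*(\Sigma)\le\frac{C(p_0)}{K(b_\Sigma)}.
\]
The upper bound also holds for any procedure of finite positive ARL that merely satisfies $\Q^\theta(D\le d)\ge p$ for all $(\theta,d,p)\in\Sigma$.
\end{theorem}

\begin{proof}
The first two inequalities are Proposition~\ref{prop:bank} and \eqref{eq:Lorden}. By Lemma~\ref{lem:NP}, it remains to prove the last sentence. Let $(\theta,d,p)\in\Sigma$ and $t\ge d$. Since $z_p+a\ge0$, Lemma~\ref{lem:NP} gives
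\[
\eta_T(t)\le\eta_T(d)\le\bigl(\theta-(z_p+a)/\sqrt d\bigr)^+ .
\]
Hence $b_T(t)\le\max\{a,(\theta-z_p/\sqrt d)\sqrt t\}$, and so $b_T\le a\vee b_\Sigma$. When $0\le y\le a\vee x$, we have $k(x)\le C'k(y)$ with $C'$ depending only on $a$. Thus $K(b_\Sigma)\le C'K(b_T)$, and Proposition~\ref{prop:converse} applies.
\end{proof}

Now take for $\Sigma$ all triples with $p\ge p_0$ and $\Q^\theta(D\le d)\ge p$. The theorem then shows that banks of moving averages form a complete class, up to a constant factor in the ARL.

\begin{corollary}\label{cor:complete}
For every procedure $T$ with $0<\ARL(T)<\infty$ there is a nonrandomized bank $\M$ with $\ARL(\M)\ge c\ARL(T)/C(p_0)$ such that
\[
\Pr_\nu^\theta(\M\le\nu+d\mid\mathcal F_\nu)\ge\Q^\theta(D\le d)\quad\text{a.s.}
\]
for every $\nu$, and for every $\theta$ and $d$ for which the right side is at least $p_0$.
\end{corollary}

\begin{remark}
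The event $\{T\le\nu+d\}$ does not depend on what happens after time $\nu+d$. So Theorem~\ref{thm:main} applies unchanged to transient signals of unknown size $\theta$ and duration $d$ that must be detected before they end.
\end{remark}

\begin{remark}
The lower bound on the levels cannot be dropped. An independent exponential clock with mean one meets $(0,d,1-e^{-d})$ for all $d>0$. For this specification $k(b_\Sigma(t))\gtrsim\bPhi(b_\Sigma(t))\gtrsim t$ near zero, so $K(b_\Sigma)=\infty$.
\end{remark}

\subsection{The sharp trade-off for a known drift}\label{sec:known}

We return to the setting of Section~\ref{sec:GSRfacts}. The worst-case $p$-quantile of the delay of $T$ is
\[
q_T(p)=\inf\{d>0\colon T\text{ meets }(\mu,d,p)\}.
\]
Our benchmark is the highest threshold at which the GSR procedure, started from $\varrho$, stops by time $t$ with probability at least $p$:
\begin{equation}\label{eq:Atp}
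A(t,p)=\sup\{A>0\colon\Pr_0(\SR_A^\varrho\le t)\ge p\}.
\end{equation}
Here $\Pr_0(\SR_A^\varrho>t)=\int_0^A\Pr_0(\SR_A^r>t)\,r^{-2}e^{-1/r}dr$. Thus $A(t,p)$ is determined by the Whittaker series of Polunchenko (2016a, Section~3).

Let $T$ be any procedure with $\Gamma=\ARL(T)\in(0,\infty)$. On $\mathcal F_T\cap\{\nu<T<\infty\}$, the density of $\Pr_\nu$ with respect to $\Pr_\infty$ is $\Lambda_T/\Lambda_\nu$. Integrating over $\nu$ gives
\begin{equation}\label{eq:budget}
\EV_\Q[1/R_T^0;\,T<\infty]=\Pr_\infty(T>0)/\Gamma\le1/\Gamma .
\end{equation}
We spread this cost over the times after the alarm by means of the running maximum, in the spirit of the representation theorem of Bank and El Karoui (2004). By \eqref{eq:h}, the running maximum of $R^x$ spends expected time $h(y)-h(x)$ below $y$. Hence
\[
\EV_0\int_0^\infty\frac{dt}{\max_{u\le t}R_u^x}=\int_x^\infty\frac{h'(y)}{y}\,dy\le\frac1x .
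\]
Put $\overline R_t=\max_{\nu\le u\le\nu+t}R_u^0$. For $t\ge D$, this is at least the maximum over $[T,\nu+t]$. The strong Markov property at $T$ and \eqref{eq:budget} therefore give
\begin{equation}\label{eq:spread}
\int_0^\infty\EV_\Q\bigl[1/\overline R_t;\,D\le t\bigr]\,dt\le1/\Gamma .
\end{equation}

The GSR statistic increases with its headstart, so Lemma~\ref{lem:dom} gives $\Q(\overline R_t\ge A)\le\Pr_0(\SR_A^\varrho\le t)$. Among events of a given probability, the integral of $1/\overline R_t$ is smallest on the one where $\overline R_t$ is largest. Consequently
\[
\EV_\Q\bigl[1/\overline R_t;\,D\le t\bigr]\ge\int_0^{\Q(D\le t)}\frac{dp}{A(t,p)}.
\]
Finally, $\Q(D\le t)\ge p$ whenever $t>q_T(p)$. Substituting in \eqref{eq:spread}, we obtain the following.

\begin{theorem}\label{thm:exact}
Every procedure with $0<\ARL(T)<\infty$ satisfies
\[
\int_0^1\int_{q_T(p)}^\infty\frac{dt}{A(t,p)}\,dp\le\frac1{\ARL(T)}.
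\]
\end{theorem}

To show that this is asymptotically sharp, we weight each candidate change-point in \eqref{eq:GSR} by its age. Let $f\colon[0,1]\to(0,\infty)$ be continuous, let $L=\log\gamma$, and put $w(u)=f\bigl(\Phi((u-L)/\sqrt{2L})\bigr)$. Define
\begin{equation}\label{eq:weighted}
\widetilde R_t=r\,w(t)\Lambda_t+\int_0^tw(t-v)\,\frac{\Lambda_t}{\Lambda_v}\,dv,\qquad T=\inf\{t\ge0\colon\widetilde R_t\ge\gamma\}.
\end{equation}

\begin{proposition}\label{prop:weighted}
Suppose that $\int_0^1f(p)\,dp<1$. For every $\varepsilon>0$ there is a headstart $r$ such that, for each compact $\mathcal P\subset(0,1)$ and all large $\gamma$, the procedure \eqref{eq:weighted} satisfies
\[
\ARL(T)\ge\gamma,\qquad q_T(p)\le q_\gamma(p)-\log f(p)+2\varepsilon\quad(p\in\mathcal P).
\]
\end{proposition}

\begin{proof}
Let $f_-$ and $f_+$ be the minimum and maximum of $f$, so that $f_-R_t^r\le\widetilde R_t\le f_+R_t^r$. The classical formula $\ARL(\SR_A^r)=A-r$ shows that $\ARL(T)$ is finite and of order $\gamma$. Also, $T$ is finite under every $\Pr_\nu$.

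\medskip\noindent\emph{Step 1: the ARL, for any fixed $r$.}
By continuity, $\widetilde R_T=\gamma$. The change of measure used for \eqref{eq:budget} gives
\[
\gamma=\EV_\infty[\widetilde R_T]=r\,\EV_0[w(T)]+\ARL(T)\,\EV_\Q[w(D)].
\]
Under $\Q$, the variable $R_\nu^r=r\Lambda_\nu+R_\nu^0$ is tight as $\gamma\to\infty$. This follows from Lemma~\ref{lem:dom} and from $\int_0^\infty\Pr_\infty(\Lambda_\nu>1)\,d\nu<\infty$. The delay $D$ lies between the passage times of $R^r_{\nu+\cdot}$ to the levels $\gamma/f_+$ and $\gamma/f_-$. By Lemma~\ref{lem:exp}, $(D-L)/\sqrt{2L}$ is therefore asymptotically standard normal. Hence $\EV_\Q[w(D)]\to\int_0^1f<1$, and $\ARL(T)\ge\gamma$ for large $\gamma$.

\medskip\noindent\emph{Step 2: the state at the change-point.}
For $\Delta>0$ define
\[
x_\nu=R_\nu^r\quad(\nu\le\Delta),\qquad x_\nu=\int_{\nu-\Delta}^\nu\frac{\Lambda_\nu}{\Lambda_v}\,dv\quad(\nu>\Delta).
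\]
For $\nu>\Delta$, the variable $x_\nu$ has the law of $R_\Delta^0$, which tends to that of $\varrho$ as $\Delta\to\infty$. For $\nu\le\Delta$, it is at least $r\min_{v\le\Delta}\Lambda_v$. Since $\EV[h(\varrho)]=1$, we can choose a truncation level $x_*$, then $\Delta$, and then $r$, so large that
\[
\EV_\infty[h(x_\nu\wedge x_*)]\ge1-\varepsilon/4\quad\text{for all }\nu\ge0 .
\]

We need a similar bound given $T>\nu$. Put $\nu_0=(\nu-\Delta)^+$. The FKG inequality for Brownian motion (Barbato, 2005) says that two events that are both decreasing in the increments of the path are nonnegatively correlated. The events $\{T>\nu_0\}$ and $\{\max_{[\nu_0,\nu]}R^r<\gamma/f_+\}$ are of this kind. Hence
\[
\Pr_\infty(T\le\nu\mid T>\nu_0)\le\Pr_\infty\bigl(\max\nolimits_{[\nu_0,\nu]}R^r\ge\gamma/f_+\bigr).
\]
The right side tends to zero uniformly in $\nu$, because $R^r$ is Markov and its $\Pr_\infty$-laws are tight. Since $x_\nu$ is independent of $\mathcal F_{\nu_0}$, for large $\gamma$ we get
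\begin{equation}\label{eq:state}
\EV_\infty[h(x_\nu\wedge x_*)\mid T>\nu]\ge1-\varepsilon/2\quad\text{for all }\nu\ge0 .
\end{equation}

\medskip\noindent\emph{Step 3: the delay.}
Fix $\nu$ and $p\in\mathcal P$. All estimates below are uniform in both. Put
\[
a=\varepsilon-\log f(p),\qquad t=q_\gamma(p)+a+\varepsilon,\qquad n=L^{1/4}.
\]
Under $\Pr_\nu$, form $Y$ and $V$ from the increments after time $\nu$, and let $R'_u=e^{Y_u}(x_\nu+V_u)$. This is a post-change GSR statistic with headstart $x_\nu$.

For $u\in[t-n,t]$, keep in $\widetilde R_{\nu+u}$ only the terms that make up $x_\nu$ and those with $v\in[\nu,\nu+n]$. Their ages lie in $[t-2n,t+\Delta]$, where $w=f(p)+o(1)$. Hence
\begin{equation}\label{eq:compare}
\widetilde R_{\nu+u}\ge(f(p)-o(1))\,\frac{V_n}{V_\infty}\,R'_u,\qquad t-n\le u\le t .
\end{equation}
The difference $V_\infty-V_n$ equals $e^{-Y_n}$ times a copy of $\varrho$. Outside an event of probability $O(e^{-n/16})$, we have $Y_n\ge n/2$, this copy is at most $e^{n/4}$, and $V_\infty\ge1/n$. Then $V_n/V_\infty\ge1-ne^{-n/4}$.

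If $R'$ reaches $\gamma e^a$ before time $t-n$, the strong Markov property shows that $R'_t<\gamma e^a$ has conditional probability at most $\sup_{u\ge n}\Pr_0(Y_u<0)\le e^{-n/4}$. Thus, outside an event of probability $O(e^{-n/16})$, reaching $\gamma e^a$ by time $t$ implies $R_u'\ge\gamma e^a$ for some $u\in[t-n,t]$. Since $f(p)e^a=e^\varepsilon>1$, inequality \eqref{eq:compare} then forces $T\le\nu+t$. By Lemma~\ref{lem:exp} and monotonicity in the headstart,
\[
\Pr_\nu(T\le\nu+t\mid\mathcal F_\nu)\ge p+\frac{\varphi(z_p)}{\sqrt{2L}}\bigl(\varepsilon+h(x_\nu\wedge x_*)-1-o(1)\bigr),
\]
with a nonrandom $o(1)$. By \eqref{eq:state}, $T$ meets $(\mu,t,p)$ for large $\gamma$.
\end{proof}

We can now describe the attainable quantile functions.

\begin{theorem}\label{thm:sharp}
Let $\mathcal P\subset(0,1)$ be an interval and let $s\colon\mathcal P\to\mathbb R$ be continuous. There exist procedures $T_\gamma$ with $\ARL(T_\gamma)\ge\gamma$ and
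\begin{equation}\label{eq:target}
q_{T_\gamma}(p)\le q_\gamma(p)+s(p)+o(1)\quad\text{as }\gamma\to\infty,\text{ for every }p\in\mathcal P,
\end{equation}
if and only if
\begin{equation}\label{eq:Kraft}
\int_{\mathcal P}e^{-s(p)}\,dp\le1 .
\end{equation}
In that case, procedures of the form \eqref{eq:weighted} achieve \eqref{eq:target} uniformly on compact subsets of $\mathcal P$. For $s\equiv0$, ordinary GSR procedures do so.
\end{theorem}

\begin{proof}
Average \eqref{eq:exp} over $x=\varrho$. We have $\EV[h(\varrho)]=1$ and $\EV[1+h(\varrho);\varrho>L]=O(L^{-1}\log L)$, so the term $h(x)-1$ disappears. By \eqref{eq:Atp}, for fixed $p$ and $u$,
\[
\gamma/A(q_\gamma(p)+u,p)\to e^{-u}.
\]
Suppose \eqref{eq:target} holds. Then $\ARL(T_\gamma)$ is finite for large $\gamma$, by Lemma~\ref{lem:NP}. Multiply the inequality of Theorem~\ref{thm:exact} by $\gamma$, substitute $t=q_\gamma(p)+u$, and apply Fatou's lemma. This gives $\int_{\mathcal P}\int_{s(p)}^\infty e^{-u}\,du\,dp\le1$, which is \eqref{eq:Kraft}.

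Conversely, assume \eqref{eq:Kraft}. Given $\varepsilon>0$ and a compact interval $\mathcal P'\subset\mathcal P$, extend $e^{-s-\varepsilon}$ from $\mathcal P'$ to a positive continuous function $f$ on $[0,1]$ with $\int_0^1f<1$. Proposition~\ref{prop:weighted} gives $q_T\le q_\gamma+s+3\varepsilon$ on $\mathcal P'$ for large $\gamma$. Now let $\varepsilon\downarrow0$ and $\mathcal P'\uparrow\mathcal P$ sufficiently slowly as $\gamma\to\infty$. If $s\equiv0$, we may take $f$ constant, and then \eqref{eq:weighted} is a GSR procedure.
\end{proof}

\section{A Study of Examples}\label{sec:examples}

We first check the integral $K$ against a known ARL. Take the requirements $((x+d)/(\sqrt2\,d),\,d,\,1/2)$ for all $d>0$. The bank \eqref{eq:bank} is then the CUSUM procedure for $\mu=\sqrt2$ with log-threshold $x$, whose ARL is $e^x-x-1$. Here $b_\Sigma(t)=(x+t)/\sqrt{2t}$. The substitution $z=(t-x)/\sqrt{2t}$ gives $K(b_\Sigma)\sim4e^{-x}$ as $x\to\infty$, in agreement with Theorem~\ref{thm:main}.

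Next we find the price of protecting against all drifts at once. For $\kappa\ge0$ and $0<d\le\gamma/e$, put
\[
b_\kappa(d)^2=2\log(\gamma/d)+\kappa\log\log(\gamma/d),
\]
and require the median delay at drift $b_\kappa(d)/\sqrt d$ to be at most $d$. A single requirement with $b=\theta\sqrt d-z_p\ge1$ has $K\asymp b\varphi(b)/d$. So any one of these requirements can be met with ARL of order $\gamma$ already for $\kappa=1$. If all are imposed together, then, up to factors depending on $\kappa$,
\[
K(b_\Sigma)\quad\text{is of order}\quad\frac1\gamma\Bigl(1+\int_1^\infty\ell^{(3-\kappa)/2}\,d\ell\Bigr).
\]
For $\kappa>5$, the bank meets all of them with ARL of order $\gamma$. For $\kappa\le5$, no procedure with positive ARL meets them all. The critical value $5$ is the one in the test of Chung et al.\ (1959). By Theorem~\ref{thm:main}, no mixture, randomization, or other use of the data can lower it.

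Now let the drift be known. By Theorem~\ref{thm:sharp}, a continuous shift $s\le0$ on $(0,1)$ is attainable only if $s\equiv0$. In this sense the GSR delay distribution is unimprovable. More generally, Jensen's inequality shows that an integrable attainable shift has $\int_0^1s\ge0$, with equality only for $s\equiv0$. This is the distributional counterpart of the optimality of the GSR procedure for the mean. Indeed, $\int_0^1q_\gamma(p)\,dp=L-1-C_E$ is the classical expansion of the optimal stationary delay.

On a proper subinterval of levels, however, the GSR procedure can be beaten. The largest uniform gain on $\mathcal P$ is exactly $\log(1/|\mathcal P|)$, or $(2/\mu^2)\log(1/|\mathcal P|)$ in the original units. For instance, a user concerned only with levels $p\ge0.9$ can keep those quantiles, up to $o(1)$, and multiply the ARL by ten, but by no larger constant. When the interval shrinks to a single level, Theorem~\ref{thm:main} and the formula $K\asymp b\varphi(b)/d$ show that the best quantile is $q_\gamma(p)-\frac12\log L+O(1)$.

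\section{Conclusion}\label{sec:conclusion}

For the Brownian model we have determined the false alarm cost of an arbitrary set of guarantees on the delay distribution, up to a factor that depends only on the lowest probability level involved. For a known drift we have found the sharp asymptotic trade-off between quantile levels, and the GSR distribution lies on its boundary.

We have not optimized the constants in Theorem~\ref{thm:main}, and the proof gives large ones. The limit in Theorem~\ref{thm:sharp} is governed by $\log\gamma$, so it may be approached slowly. The sharp constant for many drifts at once, and the extension to non-Gaussian observations, remain open here.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bank, P. and El Karoui, N. (2004). A stochastic representation theorem with applications to optimization and obstacle problems. \emph{Annals of Probability} 32: 1030--1067.

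Barbato, D. (2005). FKG inequality for Brownian motion and stochastic differential equations. \emph{Electronic Communications in Probability} 10: 7--16.

Beibel, M. (1996). A note on Ritov's Bayes approach to the minimax property of the CUSUM procedure. \emph{Annals of Statistics} 24: 1804--1812.

Bojdecki, T. (1979). Probability maximizing approach to optimal stopping and its application to a disorder problem. \emph{Stochastics} 3: 61--71.

Chung, K. L., Erd\H{o}s, P., and Sirao, T. (1959). On the Lipschitz's condition for Brownian motion. \emph{Journal of the Mathematical Society of Japan} 11: 263--274.

Dufresne, D. (1990). The distribution of a perpetuity, with applications to risk theory and pension funding. \emph{Scandinavian Actuarial Journal} 1990: 39--79.

D\"umbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. \emph{Annals of Statistics} 29: 124--152.

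Feinberg, E. A. and Shiryaev, A. N. (2006). Quickest detection of drift change for Brownian motion in generalized Bayesian and minimax settings. \emph{Statistics \& Decisions} 24: 445--470.

Huang, Y.-H. and Veeravalli, V. V. (2024). High probability latency quickest change detection over a finite horizon. arXiv:2408.05817.

Lai, T. L. (1998). Information bounds and quick detection of parameter changes in stochastic systems. \emph{IEEE Transactions on Information Theory} 44: 2917--2929.

Lorden, G. (1971). Procedures for reacting to a change in distribution. \emph{Annals of Mathematical Statistics} 42: 1897--1908.

Moustakides, G. V. (2014). Multiple optimality properties of the Shewhart test. \emph{Sequential Analysis} 33: 318--344.

Moustakides, G. V., Polunchenko, A. S., and Tartakovsky, A. G. (2011). A numerical approach to performance analysis of quickest change-point detection procedures. \emph{Statistica Sinica} 21: 571--596.

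Pollak, M. (1978). Optimality and almost optimality of mixture stopping rules. \emph{Annals of Statistics} 6: 910--916.

Pollak, M. (1985). Optimal detection of a change in distribution. \emph{Annals of Statistics} 13: 206--227.

Polunchenko, A. S. (2016a). Exact distribution of the Generalized Shiryaev--Roberts stopping time under the minimax Brownian motion setup. arXiv:1601.04262.

Polunchenko, A. S. (2016b). Asymptotic near-minimaxity of the randomized Shiryaev--Roberts--Pollak change-point detection procedure in continuous time. arXiv:1607.03294.

Roberts, S. W. (1966). A comparison of some control chart procedures. \emph{Technometrics} 8: 411--430.

Shiryaev, A. N. (1963). On optimum methods in quickest detection problems. \emph{Theory of Probability and Its Applications} 8: 22--46.

Shiryaev, A. N. (1996). Minimax optimality of the method of cumulative sums (CUSUM) in the case of continuous time. \emph{Russian Mathematical Surveys} 51: 750--751.

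Siegmund, D. and Venkatraman, E. S. (1995). Using the generalized likelihood ratio statistic for sequential detection of a change-point. \emph{Annals of Statistics} 23: 255--271.

Siegmund, D. and Yakir, B. (2000). Tail probabilities for the null distribution of scanning statistics. \emph{Bernoulli} 6: 191--213.

Sokolov, G., Spivak, V. S., and Tartakovsky, A. G. (2023). Detecting an intermittent change of unknown duration. arXiv:2210.17342.

Tajer, A. (2026). Pollak's minimax quickest change detection: Non-asymptotic optimality. arXiv:2608.29491.

Tajer, A. and Heydari, J. (2026). Probability-maximizing change detection: Finite-window optimality. arXiv:2609.02570.

Tartakovsky, A. G., Nikiforov, I. V., and Basseville, M. (2014). \emph{Sequential Analysis: Hypothesis Testing and Changepoint Detection}. Boca Raton: CRC Press.

Tartakovsky, A. G., Pollak, M., and Polunchenko, A. S. (2012). Third-order asymptotic optimality of the Generalized Shiryaev--Roberts changepoint detection procedures. \emph{Theory of Probability and Its Applications} 56: 457--484.

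Walther, G. and Perry, A. (2022). Calibrating the scan statistic: Finite sample performance versus asymptotics. \emph{Journal of the Royal Statistical Society, Series B} 84: 1608--1639.

\endgroup
\end{document}
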